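# Infinitely Differentiable Sorting and Ranking in $O(n\log n)$ Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Projections onto the permutahedron give soft sorting and ranking operators that are computed exactly in $O(n\log n)$ time, but they have kinks. We construct **infinitely differentiable** operators with the same time complexity, $O(n)$ space and $O(n)$ Jacobian products. They respect permutations of the input, preserve order, take values in the permutahedron, and equal the hard operators on separated inputs. The soft rank still solves a strongly convex regularized linear program. The first two derivatives of both operators are bounded independently of $n$. For ranking, we determine the exact trade-off between these two bounds and attain it up to a factor arbitrarily close to one. The construction applies to every permutahedron, so it also gives a $C^\infty$, exactly sparse top-$k$ operator.

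## 1. Introduction

Training a model that contains a sorting or ranking step requires a differentiable substitute for that step. Differentiability almost everywhere suffices to run backpropagation. However, the standard guarantees for gradient descent assume a Lipschitz gradient, and higher-order methods need further derivatives.

Blondel et al. (2020) define soft sorting and ranking as projections onto the permutahedron, with exact $O(n\log n)$ computation and $O(n)$ differentiation. Their Euclidean soft rank is $1/\varepsilon$-Lipschitz and equals the hard rank when all gaps are at least $\varepsilon$, but its Jacobian is discontinuous. Sander et al. (2023) use $p$-norm regularization to smooth the top-$k$ operator. We show that separable regularizers of this kind cannot remove the kinks of ranking. Pairwise soft ranks (Qin et al., 2010) can be $C^\infty$, at quadratic cost. LapSum (Struski et al., 2025; see also Antczak et al., 2026) reduces this cost to $O(n\log n)$ with the Laplace kernel. Its ranks are $C^1$ but not $C^2$, and their Lipschitz constant grows linearly in $n$. Entropic optimal transport (Cuturi et al., 2019) is smooth but iterative, and relaxed sorting networks (Petersen et al., 2021) depend on the order in which the inputs are listed. Paulus et al. (2026) implement many such operators at several levels of smoothness.

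To our knowledge, the operators below are the first permutation-symmetric $C^\infty$ sorting and ranking operators with an exact $O(n\log n)$ algorithm. We proceed as follows.

- After fixing notation (§2), we express the projection through a merge tree and find the quantities that do not depend on the choice of tree (§3).
- We state the properties of the smooth operators, with a matching lower bound for ranking (§4).
- We give the construction and the algorithm (§5).

## 2. Preliminaries

We follow the notation of Blondel et al. (2020). The **sort** $s(\theta)$ lists the entries of $\theta\in\mathbb R^n$ in descending order. The **rank** $r(\theta)$ gives their positions in that list. We assume $n\ge2$ and put $\rho=(n,\dots,1)$. The mean of $z$ is $\bar z$, and its mean on a set $A$ is $\bar z_A$. We call $\theta$ **$\varepsilon$-separated** if $|\theta_i-\theta_j|\ge\varepsilon$ for all $i\neq j$. Lipschitz constants refer to the Euclidean and operator norms. The **jet** of a function at a point is the list of its derivatives of all orders there, including its value.

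The **permutahedron** $\mathcal P(w)$ is the convex hull of the permutations of $w$, and $P_Q(z,w)$ is the Euclidean projection of $z$ onto it. For sorted $w$, Rado (1952) showed that $y\in\mathcal P(w)$ if and only if
$$\sum_{i\in I}y_i\le w_1+\dots+w_{|I|}\quad\text{for all } I\subseteq[n],\text{ with equality for }I=[n].$$
A set $I$ is **tight** at $y$ if equality holds. Throughout, $w$ is sorted and nonconstant. By translation we take $\bar w=0$, and we write $\rho^\circ=\rho-\frac{n+1}2\mathbf 1$.

Running times count comparisons, arithmetic operations, $\exp$ and $\log$ on real numbers. A tolerance $\eta\in(0,1]$ is fixed once. Constants in $O(\cdot)$ may depend on $\eta$, but not on $w$ or on the parameters $\varepsilon,\delta$.

## 3. Projections as merge trees

Consider a permutation $\sigma$ and a binary tree with leaves $1,\dots,n$ from left to right. Each of the $n-1$ internal nodes $\nu$ joins an interval $A$ to the next interval $B$. We only allow trees with $\bar w_A>\bar w_B$ at every node.

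Let $u_\nu\in\mathbb R^n$ have entry $\bar w_A-\bar w_{A\cup B}$ at $\sigma_i$ for $i\in A$, entry $\bar w_B-\bar w_{A\cup B}$ at $\sigma_i$ for $i\in B$, and zeros elsewhere. With $x=z_\sigma$, define
$$c_\nu=\|u_\nu\|^2=\frac{|A||B|}{|A|+|B|}(\bar w_A-\bar w_B)^2,\qquad \tau_\nu(z)=\frac{\langle z,u_\nu\rangle}{c_\nu}=\frac{\bar x_A-\bar x_B}{\bar w_A-\bar w_B}.$$
The $u_\nu$ form an orthogonal basis of $\mathbf 1^\perp$, known as an unbalanced Haar basis (Girardi and Sweldens, 1997). Hence
$$z=\bar z\mathbf 1+\sum_\nu\tau_\nu(z)u_\nu,\qquad w_{\sigma^{-1}}=\sum_\nu u_\nu .$$
We call the tree, together with $\sigma$, a **merge tree** of $z$ if the **merge times** $\tau_\nu(z)$ are nonnegative and do not decrease from child to parent.

Let $\Delta$ be the smallest nonzero gap of $w$. Then $\bar w_A-\bar w_B\ge\Delta/n$, and $\bar w_A-\bar w_B\ge\Delta$ if $w$ has distinct entries. Thus $c_\nu\ge c_*$, where $c_*=\Delta^2/2$ for distinct entries and $c_*=\Delta^2/(2n^2)$ otherwise. For $\rho^\circ$ we have $c_*=1/2$.

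**Lemma 1 (Regularization path).** *Every $z$ has a merge tree, which can be found in $O(n\log n)$ time and $O(n)$ space. In any merge tree, $\sigma$ sorts $z$, and for all $\lambda>0$,*
$$P_Q(z,\lambda w)=\sum_\nu\min\{\tau_\nu(z),\lambda\}\,u_\nu .$$

For $w=\rho^\circ$, this is the known solution path of one-dimensional convex clustering (Hocking et al., 2011; Chiquet et al., 2017). We prove the general case in §A.1.

A point can have several merge trees, and smoothness is at stake exactly at such points. The next lemma, proved in §A.2, says what those trees have in common.

**Lemma 2 (Invariant moments).** *Fix $z^0$ and $\lambda\ge0$. For a merge tree of $z^0$, let*
$$G_\lambda=\{\nu:\tau_\nu(z^0)=\lambda\},\qquad M_j(z)=\sum_{\nu\in G_\lambda}c_\nu\tau_\nu(z)^j .$$
*Then $|G_\lambda|$ and the polynomials $M_0,M_2$ do not depend on the merge tree. If $\lambda>0$, neither does $M_1$.*

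**Averaging the path.** The two lemmas already give a simple $C^1$ operator. For $\delta\in(0,1)$, let $g(\tau)=1-(1+\delta-\tau)^2/(4\delta)$ if $|\tau-1|<\delta$, and $g(\tau)=\min\{\tau,1\}$ otherwise.

**Proposition 1 (Averaged projection).** *The map*
$$\bar P_\delta(z,w)=\frac1{2\delta}\int_{1-\delta}^{1+\delta}P_Q(z,\lambda w)\,d\lambda=\sum_\nu g(\tau_\nu)u_\nu$$
*is $C^1$ in $z$. Its Jacobian is $\sum_\nu g'(\tau_\nu)u_\nu u_\nu^\top/c_\nu$, and is Lipschitz with constant $1/(2\delta\sqrt{c_*})$.*

See §A.3 for the proof. The obstacle to higher smoothness is that Lemma 2 stops at degree two. For $w=z^0=(1,0,-1)$, the two merge trees give values of $M_3(a,0,-b)$ that differ by $(a-b)^3/9$. We remove this obstacle in §5.

## 4. Smooth sorting and ranking

**Smooth projections.** Our main result holds for every permutahedron.

**Theorem 1 (Smooth projection onto a permutahedron).** *For every $w$ and $\delta\in(0,1)$, there is a convex, permutation-invariant $f\in C^\infty(\mathbb R^n)$ whose gradient $S=S_\delta(\cdot,w)$ has the following properties.*

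1. **Regularized linear program.** *$S(z)=\arg\max_{\mu\in\mathcal P(w)}\langle z,\mu\rangle-\Omega(\mu)$ for a $1$-strongly convex $\Omega$. Moreover, $z_i\ge z_j$ implies $S_i(z)\ge S_j(z)$.*
2. **Accuracy and sparsity.** *$\|S(z)-P_Q(z,w)\|\le\delta\|w\|$, and $S(z)$ lies in every face of $\mathcal P(w)$ that contains $P_Q(z/(1+\delta),w)$.*
3. **Derivative bounds.** *$\operatorname{Lip}(S)\le1$ and $\operatorname{Lip}(DS)\le(1+\eta)/(2\delta\sqrt{c_*})$.*
4. **Complexity.** *$S(z)$ is computed exactly in $O(n\log n)$ time and $O(n)$ space. After that, each Jacobian product costs $O(n)$. So does $D^jS(z)[v_1,\dots,v_j]$ for every fixed $j$.*

The proof occupies §A.4–A.7. Taking $w$ with $k$ ones and $n-k$ zeros, up to centering, gives a $C^\infty$ top-$k$ mask. It keeps every exact zero and one of the Euclidean projection of $z/(1+\delta)$.

**Soft operators.** Given $\varepsilon>0$ and $\delta\in(0,1)$, we define the soft rank by
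$$\tilde r(\theta)=\tfrac{n+1}2\mathbf 1+S_\delta\big(-\tfrac{1+\delta}{\varepsilon}\theta,\ \rho^\circ\big).$$
Sorting needs a different formula from that of Blondel et al., whose soft sort retains kinks at ties. Put $\lambda_1=3\varepsilon/4$ and $\lambda_2=\lambda_1\delta/(1+\delta)$, and define
$$\tilde s(\theta)=s(q(\theta)),\qquad q(\theta)=\theta+\delta\lambda_1\big[S_{1/3}(\theta/\lambda_1,\rho^\circ)-S_{1/3}(\theta/\lambda_2,\rho^\circ)\big].$$
The map $q$ turns near-ties into exact ties, after which the hard sort creates no kink.

**Theorem 2 (Properties of $\tilde s$ and $\tilde r$).**

1. **Smoothness and complexity.** *Both maps are $C^\infty$ on $\mathbb R^n$ and have the complexity stated in Theorem 1.*
2. **Symmetry and order.** *$\tilde s$ is permutation-invariant, and $\tilde s(\theta)$ is a sorted point of $\mathcal P(\theta)$. The map $\tilde r$ is permutation-equivariant with values in $\mathcal P(\rho)$, and $\theta_i\ge\theta_j$ implies $\tilde r_i\le\tilde r_j$.*
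3. **Exactness and asymptotics.** *On $\varepsilon$-separated inputs, $\tilde s=s$ and $\tilde r=r$. As $\varepsilon\to\infty$, they tend to $\bar\theta\mathbf 1$ and $\frac{n+1}2\mathbf 1$.*
4. **Dimension-free bounds.**
$$\operatorname{Lip}(\tilde s)\le1+\delta,\qquad \operatorname{Lip}(D\tilde s)\le\frac{15(1+\eta)}{\delta\varepsilon},$$
$$\operatorname{Lip}(\tilde r)\le\frac{1+\delta}\varepsilon,\qquad \operatorname{Lip}(D\tilde r)\le(1+\eta)\frac{(1+\delta)^2}{\sqrt2\,\delta\varepsilon^2}.$$

The proof is in §A.8. It also applies with $\bar P$ in place of $S$, giving $C^1$ operators that satisfy the same bounds with $\eta=0$.

**Optimality.** For ranking, neither $\delta$ nor $\eta$ can be removed, whatever the running time.

**Proposition 2 (Exact trade-off).** *Let $\hat r:\mathbb R^n\to\mathbb R^n$ be differentiable and equal to $r$ on $\varepsilon$-separated inputs. Then $\operatorname{Lip}(\hat r)>1/\varepsilon$. If $\operatorname{Lip}(\hat r)\le(1+\delta)/\varepsilon$ with $\delta\in(0,1)$, then*
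$$\operatorname{Lip}(D\hat r)\ge\frac{(1+\delta)^2}{\sqrt2\,\delta\varepsilon^2},$$
*and the inequality is strict if $\hat r$ is $C^2$.*

**Relation to separable and pairwise formulations.** The two existing families of fast soft ranks cannot satisfy Theorem 2.

**Proposition 3 (Limits of earlier constructions).**

1. *Let $n\ge4$. Let $\psi$ be convex and continuous on $[1,n]$, and $C^2$ with $\psi''>0$ on $(1,n)$. Then $z\mapsto\arg\max_{\mu\in\mathcal P(\rho)}\langle z,\mu\rangle-\sum_i\psi(\mu_i)$ is not everywhere differentiable.*
2. *If $H(x)+H(-x)=1$, the map with entries $\frac12+\sum_jH(\theta_j-\theta_i)$ has Lipschitz constant at least $n(H(\varepsilon)-\frac12)/\varepsilon$.*

Both propositions are proved in §A.9.

## 5. Construction, computation and differentiation

We start from a potential $\sum_\nu c_\nu\Phi(t_\nu)$ in the rescaled merge times
$$t_\nu=\frac{\tau_\nu(z)-1+\delta}{2\delta}.$$
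On each cluster of nearly equal times, we replace $\Phi$ by its quadratic Taylor polynomial at the cluster mean. Only the moments of Lemma 2 then remain. The replacement must be gradual enough to preserve convexity and the derivative bounds.

**Profile.** Let $\chi$ be the $C^\infty$ step equal to $0$ for $t\le0$, to $1$ for $t\ge1$, and to $(1+e^{1/t-1/(1-t)})^{-1}$ in between. Put $\ell(t)=t^2(1-t)^2$. In §A.4 we fix a piecewise elementary $\Phi\in C^\infty(\mathbb R)$, depending only on $\eta$, such that
$$\Phi(t)=\tfrac12t^2\ \ (t\le0),\qquad \Phi'(t)=\tfrac12\ \ (t\ge1),\qquad 0<\Phi''<1\text{ on }(0,1),\qquad|\Phi'''|\le1+\tfrac\eta2. \tag{1}$$

**Cluster weights.** Let $R=\|w\|^2/c_*\ge n-1$ and $\Lambda=(2R)^p$, where $p$ is a sufficiently large constant depending only on $\eta$. Let $W(t)=\{\nu:0<t_\nu<1\}$. For a nonempty set $K$ of nodes, define
$$c_K=\sum_{\nu\in K}c_\nu,\qquad m_K=\frac1{c_K}\sum_{\nu\in K}c_\nu t_\nu,\qquad d_K^2=\frac1{c_K}\sum_{\nu\in K}c_\nu(t_\nu-m_K)^2 .$$
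Set $\gamma_K=0$ if $K\not\subseteq W(t)$. Otherwise set
$$\gamma_K=\chi\Big(\frac1\Lambda\log\frac{\ell(m_K)}{d_K}-2(n-|K|)\Big),$$
with value $1$ when $d_K=0$. Finally, let
$$\pi_K=\gamma_K\prod_{K'\supsetneq K}(1-\gamma_{K'}).$$
Thresholds that grow with cluster size are an idea from the partition of unity of Graf (1990) in many-body scattering. Logarithmic cutoffs are a standard device in analysis.

**Potential.** Define
$$T_K=c_K\big(\Phi(m_K)+\tfrac12\Phi''(m_K)d_K^2\big),\qquad E_K=T_K-\sum_{\nu\in K}c_\nu\Phi(t_\nu),$$
$$F(t)=\sum_\nu c_\nu\Phi(t_\nu)+\sum_K\pi_KE_K,\qquad f(z)=(1-\delta)\sum_\nu c_\nu\tau_\nu(z)+4\delta^2F(t), \tag{2}$$
using any merge tree of $z$.

**Computation.** Although (2) ranges over all subsets, only $O(n)$ of them matter at a given point.

1. Build a merge tree of $z$.
2. Sort the times in $W(t)$ and split them recursively at a largest gap. This gives a **dendrogram** $\mathcal K$ with fewer than $2n$ sets.
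3. Compute $c_K,m_K,d_K^2$ on $\mathcal K$ from the leaves up. Compute the products defining $\pi_K$, restricted to $\mathcal K$, from the root down.

**Differentiation.** With both trees frozen, this yields a program of length $O(n)$ that has the same jet as $f$ at $z$, even at ties. Automatic differentiation of that program returns $S(z)$ and its derivatives exactly (§A.7).

## 6. Conclusion

Sorting and ranking admit $C^\infty$ relaxations at the asymptotic cost of a hard sort. For ranking, the first two derivatives can be made essentially optimal at the same time.

These results concern exact real arithmetic, and we report no experiments. We do not claim dimension-free bounds beyond the second derivative of the operators. The correction in (2) acts only on extremely close merge times, typically closer than floating-point resolution. In floating point, the natural choice is therefore Proposition 1, which already attains the bound of Proposition 2.

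## Appendix A. Proofs

For a merge tree of $z$ and $\lambda>0$, performing the merges with $\tau_\nu(z)<\lambda$ partitions the coordinates into **blocks**. Let $\Pi_\lambda$ average over these blocks. It is the orthogonal projector onto the span of $\mathbf 1$ and the $u_\nu$ with $\tau_\nu(z)\ge\lambda$. Put
$$v_\lambda=\Pi_\lambda w_{\sigma^{-1}}=\sum_{\tau_\nu\ge\lambda}u_\nu,\qquad\text{so that}\qquad z=\bar z\mathbf 1+\int_0^\infty v_\lambda\,d\lambda. \tag{3}$$
Each $v_\lambda$ lies in $\mathcal P(w)$ and is sorted by $\sigma$.

In the order $\sigma$, the $k$th partial sum of $u_\nu$ is positive if $k,k+1\in A\cup B$, and is zero otherwise. Rado's description therefore gives:

**(R)** If $\sigma$ sorts $x$ and $y$, and $x-y$ is a nonnegative combination of the $u_\nu$, then $y\in\mathcal P(x)$.

### A.1. Proof of Lemma 1 (Regularization path)

Let $x=z_\sigma$ be sorted. Start with singleton intervals at time $0$, and give an interval $A$ the value $\bar x_A-\lambda\bar w_A$ at time $\lambda$. Advance time until two adjacent intervals with different $w$-means have equal values, merge them, and repeat.

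The values remain in descending order throughout. While two intervals remain, some adjacent pair has different $w$-means, because $w$ is sorted and nonconstant. The process therefore ends with a tree. Node $\nu$ is created at time $\tau_\nu(z)$, so this is a merge tree. Each merge changes $O(1)$ candidate times, and a heap gives the stated complexity.

Now take any merge tree. By (3), $\sigma$ sorts $z$. The point $y=\int_0^\lambda v_{\lambda'}d\lambda'=\sum_\nu\min\{\tau_\nu,\lambda\}u_\nu$ lies in $\mathcal P(\lambda w)$, and $\sigma$ also sorts $z-y$. Hence
$$\max_{\mu\in\mathcal P(\lambda w)}\langle z-y,\mu\rangle=\lambda\langle z-y,w_{\sigma^{-1}}\rangle=\lambda\sum_\nu c_\nu(\tau_\nu-\lambda)_+=\langle z-y,y\rangle .$$
This is the optimality condition for the projection. ∎

### A.2. Proof of Lemma 2 (Invariant moments)

Let $\lambda>0$ and $y=P_Q(z^0,\lambda w)$. The vector $v_\lambda$ is the left derivative of $y$ in $\lambda$, so it does not depend on the tree. Neither does $\Pi_\lambda$, by the following claim.

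**(T)** The range of $\Pi_\lambda$ is spanned by the indicators of the sets tight at $y$ in $\mathcal P(\lambda w)$.

To prove it, relabel so that $\sigma$ is the identity. Since $\lambda w-y=\sum_\nu(\lambda-\tau_\nu)_+u_\nu$, the set $[k]$ is tight exactly when $k$ ends a block. It remains to show that every tight set $I$ is a union of blocks.

Let $k=|I|$. As $y$ is sorted, $[k]$ is tight and $I$ indexes $k$ largest entries. If $I\ne[k]$, then $y_k=y_{k+1}$, and the two sets differ only within the run of entries equal to $y_k$. Whenever $[j]$ is tight and $y_j=y_{j+1}$, we have
$$\lambda w_j\le y_j=y_{j+1}\le\lambda w_{j+1}\le\lambda w_j,$$
so $[j-1]$ and $[j+1]$ are tight too. Thus the run consists of singleton blocks, which proves (T).

Over the nodes with $\tau_\nu(z^0)\ge\lambda$, the sums of $1$, $c_\nu$, $c_\nu\tau_\nu(z)$ and $c_\nu\tau_\nu(z)^2$ are respectively
$$\operatorname{rank}\Pi_\lambda-1,\qquad\|v_\lambda\|^2,\qquad\langle z,v_\lambda\rangle,\qquad\|\Pi_\lambda z\|^2-n\bar z^2 .$$
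Subtracting the same sums for a slightly larger $\lambda$ proves the lemma for $\lambda>0$. For $\lambda=0$, subtract the positive groups from the totals $n-1$, $\|w\|^2$ and $\|z\|^2-n\bar z^2$. ∎

### A.3. Proof of Proposition 1 (Averaged projection)

The points with a given merge tree form a closed convex cone, and these finitely many cones cover $\mathbb R^n$. We use the following gluing principle.

**(G)** Suppose each cone is assigned a $C^k$ map on $\mathbb R^n$, and any two maps have the same derivatives of orders $0,\dots,k$ at common points of their cones. Then the glued map is $C^k$, with those derivatives.

Indeed, the cones containing a point cover a neighborhood of it. Each glued derivative is therefore continuous. First-order Taylor expansion in each of these cones shows that the glued derivative of order $j<k$ is differentiable, with derivative the one of order $j+1$.

The formula for $\bar P_\delta$ follows from Lemma 1. The matrix $\sum_{\nu\in G_\lambda}u_\nu u_\nu^\top/c_\nu$ represents the quadratic form $M_2$. By Lemma 2, the stated Jacobian is independent of the tree, so (G) applies.

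Within one cone, the Jacobians at $z$ and $z'$ differ in norm by
$$\max_\nu|g'(\tau_\nu(z))-g'(\tau_\nu(z'))|\le\frac{\|z-z'\|}{2\delta\sqrt{c_*}} .$$
Every segment splits into finitely many pieces, each within one cone, so the bound is global. ∎

### A.4. The profile

Choose a smooth probability density $\varphi$ supported on $[0,1]$, positive on $(0,1)$ and symmetric about $1/2$. Require $\sup\varphi<1+\eta/2$, and $\varphi=(e^{-1/t})'''$ on $(0,2a]$ for some small $a>0$.

Let $\Phi_0'''=-\varphi$, with $\Phi_0=t^2/2$ for $t\le0$. Then $\Phi_0$ satisfies (1). It equals $t^2/2-e^{-1/t}$ on $(0,2a]$, and an affine function plus $e^{-1/(1-t)}$ on $[1-2a,1)$. To make the middle part elementary, set
$$\Phi=(1-\zeta)\Phi_0+\zeta\Phi_1,\qquad \zeta(t)=\chi(t/a-1)\,\chi((1-t)/a-1),$$
where $\Phi_1$ is a polynomial close enough to $\Phi_0$ in $C^3([a,1-a])$ that (1) persists. At each point of $(0,1)$, $\Phi$ has the jet of one of finitely many fixed elementary formulas.

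Put $\omega=\Phi''(1-\Phi'')$, so $\omega\le\min\{\Phi'',1-\Phi''\}$. Near $0$, $\omega$ is comparable to $t^{-4}e^{-1/t}$, and symmetrically near $1$. The endpoint formulas and compactness give, on $(0,1)$,
$$|\Phi^{(k)}|\le C_k\,\omega\,\ell^{2-k}\quad(k\ge3),\qquad \omega\le C_k\,\ell^k\quad(k\ge0). \tag{4}$$
They also give:

**(V)** On $[t-\ell(t)/2,\ t+\ell(t)/2]$, both $\omega$ and $\ell$ vary by at most a constant factor, uniformly in $t\in(0,1)$.

### A.5. Active sets

In §A.5 and §A.6, the weights $c_\nu$ are fixed and $t$ ranges over all of $\mathbb R^{n-1}$. The statements are invariant under scaling the weights, so we normalize $c_*=1$. Then $c_\nu\ge1$ and $\sum_\nu c_\nu=R$. We take $p$ large enough that $e^\Lambda\ge8\sqrt R$.

Put $b_j=e^{-2\Lambda(n-j)}$, so $b_{|K|}\le e^{-2\Lambda}$. For $K\subseteq W(t)$,
$$\gamma_K>0\iff d_K<b_{|K|}\ell(m_K),\qquad \gamma_K=1\iff d_K\le e^{-\Lambda}b_{|K|}\ell(m_K).$$
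In particular, if $\gamma_K>0$ and $\nu\in K$, then
$$|t_\nu-m_K|\le\sqrt R\,d_K\le\sqrt R\,b_{|K|}\ell(m_K)\le\ell(m_K)/4. \tag{5}$$
Call $K$ **active** if $\pi_K>0$. This means that $\gamma_K>0$ and no strict superset has $\gamma=1$. A superset of an active set is therefore active as soon as its $\gamma$ is positive.

**Lemma 3 (Structure of active sets).**

1. *If $K$ is active, every time in $W(t)\setminus K$ is at distance greater than $\operatorname{diam}\{t_\nu:\nu\in K\}$ from each time in $K$.*
2. *Every active set belongs to the dendrogram. Thus active sets are nested or disjoint, and there are fewer than $2n$ of them.*
3. *For $\nu\in W(t)$, we have $\sum_{K\ni\nu}\pi_K=1$.*

*Proof.* Write $b=b_{|K|}$ and $\ell=\ell(m_K)$. Suppose that $\nu\in W(t)\setminus K$ has $|t_\nu-m_K|\le\frac12e^\Lambda b\ell$, and let $K'=K\cup\{\nu\}$. The mean moves by at most $\ell/2$. Since $|\ell'|\le1$ on $[0,1]$, we get $\ell(m_{K'})\ge\ell/2$. Hence
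$$d_{K'}\le\max\{d_K,|t_\nu-m_K|\}\le\tfrac12e^\Lambda b\ell\le e^{-\Lambda}b_{|K'|}\ell(m_{K'}).$$
Then $\gamma_{K'}=1$, a contradiction. By (5), the distances in part 1 therefore exceed $3\sqrt R\,b\ell$, while the diameter is at most $2\sqrt R\,b\ell$.

By part 1, $K$ is an interval in sorted order whose boundary gaps exceed its inner gaps. A dendrogram set that strictly contains $K$ is therefore never split inside $K$. Descending from the root, we reach $K$. This proves part 2.

For part 3, the active sets containing $\nu$ form a chain $K_1\subset\dots\subset K_j$. Since $\gamma_{\{\nu\}}=1$, there is a maximal set containing $\nu$ with $\gamma=1$. It is active and its strict subsets are not, so it is $K_1$. The sum $\sum_i\gamma_{K_i}\prod_{i'>i}(1-\gamma_{K_{i'}})$ telescopes to $1$. ∎

### A.6. Estimates for the potential

**Lemma 4 (Derivatives of $F$).** *For $p$ large enough, depending only on $\eta$, the function $F$ is $C^\infty$. For all $t$ and $v$:*

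1. *$\partial_\nu F/c_\nu$ equals $\Phi'(t_\nu)$ if $\nu\notin W(t)$, and lies in $[0,\frac12]$ otherwise.*
2. *$\sum_{t_\nu\le0}c_\nu v_\nu^2\le D^2F[v,v]\le\sum_{t_\nu<1}c_\nu v_\nu^2$.*
3. *$|D^3F[v,v,v]|\le(1+\eta)c_*^{-1/2}\|v\|_c^3$, where $\|v\|_c^2=\sum_\nu c_\nu v_\nu^2$.*

*Proof.* Write $X\lesssim Y$ if $X\le(2R)^CY$, where $C$ depends only on $\eta$ and the order of differentiation. In particular, $C$ does not depend on $\Lambda$. Powers of $n\le2R$ are absorbed by this notation. We write $\partial^k$ for any partial derivative of order $k$.

*Step 1: the factors.* Let $U_K=\{t:K\subseteq W(t)\}$, an open set. Passing to the limit in (5) shows that, on the closure of $\{\gamma_{K'}>0\}$, the times in $K'$ are all in $(0,1)$, all equal to $0$, or all equal to $1$. Consequently:

**(B)** If $K'$ meets both $W(t^0)$ and its complement, then $\gamma_{K'}=0$ near $t^0$.

Thus every factor of $\pi_K$ is smooth on $U_K$. Since $\chi$ is flat at $0$ and $1$, a factor equal to $0$ or $1$ at a point has all derivatives zero there. So $Z_K:=\pi_KE_K$ has zero jet at each point of $U_K$ where $K$ is inactive.

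Suppose $K$ is active, and abbreviate $d=d_K$, $\ell=\ell(m_K)$, $\omega=\omega(m_K)$. The quadratic form $d^2$ satisfies $|\partial d^2|\le2d$ and $|\partial^2d^2|\le2$, and $d\le\ell$. By (4), (5) and (V),
$$|\partial^kE_K|\lesssim\omega\ell^{2-k}\qquad(k\ge3).$$
The same bound holds along the segment that contracts the times in $K$ to $m_K$. At its end, $E_K$ vanishes together with its first two derivatives, by Taylor's formula. Integrating gives
$$|\partial^kE_K|\lesssim(\omega/\ell)\,d^{3-k}\qquad(0\le k\le3). \tag{6}$$

At most $n$ sets $K'\supseteq K$ have $0<\gamma_{K'}<1$. For each of them, the chain rule gives $|\partial^j\gamma_{K'}|\le C_j\Lambda^{-1}d_{K'}^{-j}$ for $j\ge1$. Since $c_{K'}d_{K'}^2\ge c_Kd^2$, we obtain, when $d>0$,
$$|\partial^j\pi_K|\lesssim\Lambda^{-1}d^{-j}\qquad(j\ge1). \tag{7}$$

*Step 2: smoothness.* The same sets $K'$ satisfy $d_{K'}\ge e^{-2n\Lambda}\ell(m_{K'})$. Also, $\ell(m_{K'})$ is comparable to $\ell$, by (5) and (V). Hence $|\partial^j\pi_K|\le C\ell^{-j}$, where in this step constants may depend on $R$, $\Lambda$ and the order. By (4),
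$$|\partial^kZ_K|\le C\omega\ell^{2-k}\le C'\ell^2\qquad\text{for every }k.$$
By (5), the distance from $t$ to the complement of $U_K$ is at least $\ell/2$. So every derivative of $Z_K$ on $U_K$ is bounded by a constant times the square of this distance. Since $Z_K=0$ outside $U_K$, it is $C^\infty$ everywhere, with zero jet outside $U_K$. Thus $F$ is $C^\infty$.

*Step 3: parts 1 and 2.* For active $K$, Leibniz's rule with (6) and (7) gives
$$|\partial Z_K|\lesssim e^{-\Lambda}\omega\ell,\qquad|\partial^2Z_K|\lesssim e^{-\Lambda}\omega,\qquad|\partial^3Z_K-\pi_K\partial^3E_K|\lesssim\Lambda^{-1}. \tag{8}$$
If $d=0$, the three left-hand sides vanish by (6).

The jet of $Z_K$ involves only the variables in the largest active set containing $K$. For these variables, $\omega(t_\nu)$ and $\ell(t_\nu)$ are comparable to $\omega$ and $\ell$, by (5) and (V). Summing over the active sets, we get $\partial_\nu F=c_\nu\Phi'(t_\nu)$ for $\nu\notin W(t)$, and
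$$|\partial_\nu F-c_\nu\Phi'(t_\nu)|\lesssim e^{-\Lambda}\omega(t_\nu)\ell(t_\nu)\qquad(\nu\in W(t)),$$
$$\Big|D^2F[v,v]-\sum_\nu c_\nu\Phi''(t_\nu)v_\nu^2\Big|\lesssim e^{-\Lambda}\sum_{\nu\in W(t)}c_\nu\omega(t_\nu)v_\nu^2 .$$
On $(0,1)$, both $\Phi'(t)=\int_0^t\Phi''$ and $\frac12-\Phi'(t)=\int_t^1\Phi''$ are at least a constant times $\omega(t)\ell(t)$, by (V). Also $\omega\le\min\{\Phi'',1-\Phi''\}$. Parts 1 and 2 follow for large $p$.

*Step 4: part 3.* By (8), Lemma 3(3), and $\Phi'''=0$ outside $(0,1)$,
$$\Big|D^3F[v,v,v]-\sum_K\pi_KD^3T_K[v,v,v]\Big|\lesssim\Lambda^{-1}\|v\|_c^3 .$$
Fix an active $K$. Let $N_K^2=\sum_{\nu\in K}c_\nu v_\nu^2$, $x=c_K^{-1/2}\sum_{\nu\in K}c_\nu v_\nu$ and $y^2=N_K^2-x^2$. Differentiating $T_K$ three times gives
$$D^3T_K[v,v,v]=\Phi'''(m_K)\,\frac{x^3+3xy^2}{\sqrt{c_K}}+\text{remainder}.$$
The remainder is $\lesssim(|\Phi^{(4)}(m_K)|d+|\Phi^{(5)}(m_K)|d^2)\|v\|_c^3\lesssim e^{-\Lambda}\|v\|_c^3$.

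The fraction is at most $N_K^3$ in absolute value. Indeed, if $|K|=1$, then $y=0$ and $c_K\ge1$. Otherwise $c_K\ge2$ and
$$|x^3+3xy^2|=\tfrac12|(x+y)^3+(x-y)^3|\le\sqrt2\,N_K^3 .$$
Finally, $\sum_K\pi_KN_K^3\le\|v\|_c\sum_K\pi_KN_K^2\le\|v\|_c^3$, by Lemma 3(3). The main terms thus contribute at most $(1+\eta/2)\|v\|_c^3$. For large $p$, the errors contribute at most $(\eta/2)\|v\|_c^3$. ∎

**Lemma 5 (Local formula).** *Fix $t^0$. Let $\mathcal K$ be a family of nonempty subsets of $W=W(t^0)$ that contains all sets active at $t^0$. Then $F$ has the same jet at $t^0$ as*
$$\sum_{t^0_\nu\le0}\tfrac12c_\nu t_\nu^2+\sum_{t^0_\nu\ge1}c_\nu\Big(\Phi(1)+\frac{t_\nu-1}2\Big)+\sum_{K\in\mathcal K}T_K\,\gamma_K\prod_{K'\in\mathcal K,\ K'\supsetneq K}(1-\gamma_{K'}). \tag{9}$$

*Proof.* The terms $Z_K$ with $K\not\subseteq W$ have zero jet, by Step 2. By (B) and Lemma 3(3), $\sum_{\nu\in K\subseteq W}\pi_K=1$ near $t^0$ for each $\nu\in W$. So $F$ has the jet of
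$$\sum_{\nu\notin W}c_\nu\Phi(t_\nu)+\sum_{K\subseteq W}\pi_KT_K .$$
By (1), the first sum has the jet of the first two sums in (9).

If $K$ is active, each factor omitted in (9) has the jet of the constant $1$. If $K$ is inactive, then $\gamma_K=0$ or some strict superset has $\gamma=1$. In the latter case a maximal such superset is active, and so belongs to $\mathcal K$. In either case, both the full and the restricted product have zero jet. ∎

### A.7. Proof of Theorem 1 (Smooth projection onto a permutahedron)

**Smoothness.** For each tree, (2) defines a $C^\infty$ function on $\mathbb R^n$. Fix $z^0$. In any of its merge trees, let $\mathcal K$ consist of the nonempty unions of groups $G_\lambda$ with $|\lambda-1|<\delta$. By Lemma 3(1), it contains all active sets.

Substitute (9) into (2). The group $G_0$ contributes $\frac12M_2+\frac12(1-\delta)^2M_0$. Every other group enters only through its cardinality and its moments $M_0,M_1,M_2$. By Lemma 2, the jet at $z^0$ is independent of the tree. By (G), $f$ is well defined and $C^\infty$. Permuting $z$ only changes $\sigma$, so $f$ is permutation-invariant.

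**Derivatives.** Differentiating (2) gives $S(z)=\sum_\nu a_\nu u_\nu$, where $a_\nu=1-\delta+2\delta\,\partial_\nu F/c_\nu$. By Lemma 4(1),
$$a_\nu=\min\{\tau_\nu,1\}\ \text{ if }|\tau_\nu-1|\ge\delta,\qquad a_\nu\in[1-\delta,1]\ \text{ otherwise}. \tag{10}$$
For a direction $h$, put $v_\nu=\tau_\nu(h)$, so that $\|v\|_c\le\|h\|$. Then $D^2f[h,h]=D^2F[v,v]$, and Lemma 4(2) gives
$$\sum_{\tau_\nu\le1-\delta}\frac{u_\nu u_\nu^\top}{c_\nu}\ \preceq\ DS(z)\ \preceq\sum_{\tau_\nu<1+\delta}\frac{u_\nu u_\nu^\top}{c_\nu}. \tag{11}$$
Hence $f$ is convex and $S$ is $1$-Lipschitz.

Similarly, $D^3f[h,h,h]=D^3F[v,v,v]/(2\delta)$. A symmetric multilinear form on Euclidean space attains its norm on the diagonal (Banach, 1938). Lemma 4(3) therefore proves part 3.

**Regularized linear program.** The map $S$ is equivariant and monotone. Comparing $z$ with the vector obtained by swapping $z_i$ and $z_j$ gives $(S_i-S_j)(z_i-z_j)\ge0$. Equivariance gives $S_i=S_j$ when $z_i=z_j$. So $S$ preserves order.

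Since $a_\nu\le1$, (R) gives $S(z)\in\mathcal P(w)$. The conjugate $\Omega=f^*$ is $1$-strongly convex because $\nabla f$ is $1$-Lipschitz, and $S(z)$ maximizes $\langle z,\mu\rangle-\Omega(\mu)$. This proves part 1.

**Accuracy and sparsity.** By (10), $|a_\nu-\min\{\tau_\nu,1\}|\le\delta$. The error bound follows from $\sum_\nu c_\nu=\|w\|^2$.

Let $\lambda=1+\delta$. Both $S(z)$ and $P_Q(z/\lambda,w)=P_Q(z,\lambda w)/\lambda$ have coefficient $1$ at every node with $\tau_\nu\ge\lambda$. Their difference thus lies in $\ker\Pi_\lambda$. By (T), every set tight at $P_Q(z/\lambda,w)$ is tight at $S(z)$. This proves part 2.

**Complexity.** The merge tree costs $O(n\log n)$. So does the dendrogram, built by sorting the gaps and joining neighbors in increasing order of gap. By Lemma 3(2), the dendrogram is an admissible family in Lemma 5.

In (9), replace each $\gamma_K$ equal to $0$ or $1$ at the input by that constant. Replace $\Phi$ by the formula with the correct jet at $m_K$. These changes preserve the jet at the input.

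Prefix sums give all $\tau_\nu$, and two passes over the dendrogram give all moments and products. We obtain a straight-line program of length $O(n)$ with the same jet as $f$ at $z$. Reverse-mode differentiation gives its gradient at a constant multiple of its cost, and each further directional derivative costs another constant factor (Griewank and Walther, 2008). Left and right Jacobian products coincide, since $DS$ is symmetric. ∎

### A.8. Proof of Theorem 2 (Properties of $\tilde s$ and $\tilde r$)

Take a merge tree of $\theta$ for $w=\rho^\circ$. It is also a merge tree of every positive multiple of $\theta$. If $\theta$ is $\varepsilon$-separated, then $s(\theta)-\varepsilon\rho$ is sorted, so all $\tau_\nu(\theta)\ge\varepsilon$. The same holds for $-\theta$.

**Ranking.** On separated inputs, all coefficients in (10) equal $1$, so $\tilde r=r$. For small $z$, (10) gives $S(z)=z-\bar z\mathbf 1$, which yields the limit as $\varepsilon\to\infty$. The other claims follow from Theorem 1 with $c_*=1/2$.

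**Sorting: order.** Put $\kappa=\delta/(1+\delta)<1/2$ and $S=S_{1/3}(\cdot,\rho^\circ)$. Then
$$Dq=I+\delta\,DS(\theta/\lambda_1)-(1+\delta)\,DS(\theta/\lambda_2).$$
Let $\Pi$ project onto the span of the $u_\nu$ with $\tau_\nu(\theta)\le\varepsilon/2$. By (11), $DS(\theta/\lambda_2)\preceq\Pi\preceq DS(\theta/\lambda_1)$. Hence $0\preceq Dq\preceq(1+\delta)I$. Being equivariant and monotone, $q$ preserves order. Its equivariance also makes $\tilde s$ permutation-invariant.

**Sorting: values.** Write $\theta-q(\theta)=\sum_\nu\beta_\nu u_\nu$. Here $\beta_\nu=\delta\lambda_1(a_\nu^{(2)}-a_\nu^{(1)})$, where $a^{(i)}$ are the coefficients of $S(\theta/\lambda_i)$. By (10):

- If $\tau_\nu\le\kappa\varepsilon/2$, then $a_\nu^{(i)}=\tau_\nu/\lambda_i$, so $\beta_\nu=\tau_\nu$.
- If $\kappa\varepsilon/2<\tau_\nu<\kappa\varepsilon$, then $a_\nu^{(2)}\ge2/3\ge\tau_\nu/\lambda_1=a_\nu^{(1)}$.
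- If $\tau_\nu\ge\kappa\varepsilon$, then $a_\nu^{(2)}=1\ge a_\nu^{(1)}$, with equality when $\tau_\nu\ge\varepsilon$.

Thus all $\beta_\nu\ge0$, and (R) gives $\tilde s(\theta)\in\mathcal P(\theta)$. The last case gives exactness. The first gives $\tilde s(\theta)=\bar\theta\mathbf 1$ for large $\varepsilon$.

**Sorting: smoothness.** Let $\lambda=\kappa\varepsilon/2$. By the first case, $q(\theta)$ is constant on the blocks at time $\lambda$. If $i$ and $j$ lie in different blocks, the corresponding entries of $v_{\lambda'}$ differ by at least $1$ for all $\lambda'\le\lambda$. Then (3) gives $|\theta_i-\theta_j|\ge\lambda$. Therefore
$$|\theta_i-\theta_j|<\lambda\implies q_i(\theta)=q_j(\theta).$$
Together with order preservation, this shows that a permutation sorting $\theta^0$ sorts $q(\theta)$ for all $\theta$ near $\theta^0$. Locally, $\tilde s$ is thus a fixed permutation of $q$. It inherits the smoothness, complexity and derivative bounds of $q$. In particular, $\operatorname{Lip}(\tilde s)\le1+\delta$ and
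$$\operatorname{Lip}(D\tilde s)\le\delta\lambda_1\frac{3(1+\eta)}{\sqrt2}\big(\lambda_1^{-2}+\lambda_2^{-2}\big)=2\sqrt2(1+\eta)\frac{\delta^2+(1+\delta)^2}{\delta\varepsilon}\le\frac{15(1+\eta)}{\delta\varepsilon}.\qquad∎$$

### A.9. Proofs of Propositions 2 and 3 (Lower bounds)

**Exact trade-off.** For $|x|\le2\varepsilon$, let $\theta(x)=(x/2,-x/2,-3\varepsilon,-6\varepsilon,\dots)$ and $h(x)=\hat r_2(\theta(x))-\hat r_1(\theta(x))$. Then $h(x)=\operatorname{sign}x$ for $|x|\ge\varepsilon$, so $h'(\pm\varepsilon)=0$. With $e=(e_1-e_2)/\sqrt2$, we have $h'=-e^\top D\hat r\,e$.

If $\operatorname{Lip}(\hat r)\le1/\varepsilon$, then $h(x)=x/\varepsilon$ on $[-\varepsilon,\varepsilon]$. This contradicts $h'(\varepsilon)=0$.

Now put $L=(1+\delta)/\varepsilon$, and suppose $M=\operatorname{Lip}(D\hat r)$ is finite. Then $h'\le L$ and $\operatorname{Lip}(h')\le M/\sqrt2$. Hence
$$1=\frac12\int_{-\varepsilon}^\varepsilon h'\le\int_0^\varepsilon\min\{L,Mx/\sqrt2\}\,dx .$$
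If $M\varepsilon/\sqrt2<L$, the right side is below $L\varepsilon/2<1$, which is impossible. So it equals $1+\delta-L^2/(\sqrt2M)$, and $M\ge L^2/(\sqrt2\delta)$.

Equality forces $h'(x)=\min\{L,M(\varepsilon-|x|)_+/\sqrt2\}$, which is not differentiable at $\varepsilon$. ∎

**Separable regularizers.** Let $y=(n-\frac12,n-\frac12,\frac{n-1}2,\dots,\frac{n-1}2)$, the barycenter of the facet $\mu_1+\mu_2=2n-1$. Its entries lie in $(1,n)$ because $n\ge4$. Put $z(\lambda)=\psi'(y)+\lambda(e_1+e_2)$. For $\lambda\ge0$, the maximizer is $y$.

By the implicit function theorem, the equations $\psi'(\mu)=z(\lambda)-\xi\mathbf 1$ and $\sum_i\mu_i=\sum_iy_i$ have a $C^1$ solution near $\lambda=0$, with $\mu(0)=y$. With $\alpha_i=1/\psi''(y_i)$,
$$(\mu_1+\mu_2)'(0)=(\alpha_1+\alpha_2)\Big(1-\frac{\alpha_1+\alpha_2}{\sum_i\alpha_i}\Big)>0 .$$
For small $\lambda<0$, the point $\mu(\lambda)$ is therefore feasible, and so it is the maximizer. The two one-sided derivatives at $0$ differ.

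**Pairwise ranks.** Let $\theta=\varepsilon(e_1-\mathbf 1/n)$. The output at $\theta$ minus the output at $0$ equals $-n(H(\varepsilon)-\frac12)\theta/\varepsilon$. ∎
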